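# Full Optimization of Analogue Adaptive Feedback Systems by Addition of Precisions

Claude

*Autonomous unpublished manuscript*

*Abstract*–A short proof is given of Platonov's theorem on the joint optimization of an adaptive pulse-amplitude modulator and its receiver. The setting is that of the original theorem: a Gaussian sample, white Gaussian noises at the modulator input and in the channel, the linear model of the modulator, and a bound on the conditional probability of over-modulation. Each cycle is read as a direct measurement of the sample. One induction then gives the optimal algorithm and a matching lower bound for all permissible causal controls and all estimates. The optimal system uses the forward channel at the Shannon capacity for the mean power it transmits. Its output bit-rate equals this capacity if the modulator input is noiseless. Otherwise the output bit-rate is strictly smaller, and up to the threshold number of cycles the loss is at most half a bit per sample.

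*Index Terms*— Gaussian channel with feedback, adaptive modulation, statistical fitting, posterior precision, threshold effect.

## I. Introduction

With feedback, an analogue transmitter can work at Shannon's limits without coding. Platonov [1] studied an adaptive feedback communication system (AFCS) in which the receiver resets the offset and the gain of a pulse-amplitude modulator before each use of the channel. The settings must keep the probability of over-modulation below a given level. The main theorem of [1], formulas (24)–(27) there, gives the settings and estimates that minimize the mean square error (MSE) in the linear Gaussian model of this system, together with the minimal MSE. The results of [1] on bit-rate and efficiency are deduced from it.

The proof in [1] takes the linearity of the optimal estimate from estimation theory and adopts a Kalman-type receiver with an unknown gain. It derives a recursion for the error, minimizes over the receiver gain, substitutes the result, and minimizes again over the modulator settings. This is done one cycle at a time. To cover the task as formulated, one must also show that the cycle-by-cycle optimum is global, and treat gains that depend on the observations, which are then no longer jointly Gaussian in general. According to [1], the earlier works [2], [3] contain a general but less simple solution based on posterior densities; we have not consulted them. The later papers [4], [5] restate the algorithm without a new proof.

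For a noiseless modulator input, the algorithm is the scheme of Elias [6]. The simplest treatment of that case known to us is by Gallager and Nakiboğlu [7]. Their lower bound covers all encoders of given mean power. It rests on the Gaussian rate-distortion function and on the theorem that feedback does not increase capacity, and it is not attained when the modulator input is noisy (Section IV). Related results for Gauss–Markov sources use a reduction to innovation encoders followed by a Riccati equation [8].

Here we divide each observation by the gain and add the offset back. This gives a plain measurement of the sample, and the precisions (reciprocal variances) of such measurements add. The constraint says that a more precise measurement is allowed only when the sample is already known more precisely. Both terms of the sum are therefore largest together, and this proves the theorem. No receiver gain has to be optimized, and no theorem of filtering or information theory is used. Global optimality and observation-dependent gains need no separate argument.

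The ingredients are classical. Addition of precisions is the usual Bayes rule for a normal mean [9], and its counterpart for signal-to-noise ratios was used for feedback systems by Elias [10]. Conditioning on the past to keep the posterior law Gaussian is the method of Liptser and Shiryaev [11], see also [12]. The centring of the modulator's range is taken from [1]. Our contribution is the shorter argument, together with error bounds for the approximate formulas of [1].

Section II describes the model. Section III states the theorem and contains its whole proof. Sections IV–VI deduce the threshold effect, the bit-rates and the efficiency, and Section VII concludes. Appendix A, which the theorem does not need, estimates the effect of saturation.

## II. Formal Description of the System

A sample $x\sim N(x_0,\sigma_0^2)$ is sent in cycles $k=1,\dots,n$, each of duration $1/(2F_0)$. In cycle $k$ the transmitter has access to $x_k=x+v_k$, where $v_k\sim N(0,\sigma_v^2)$. As in [1], the noise $v_k$ includes the errors of the feedback channel. The forward channel adds a noise $\xi_k\sim N(0,\sigma_\xi^2)$, where $\sigma_\xi^2=N_\xi F_0$. The variables $x,v_1,\xi_1,v_2,\xi_2,\dots$ are independent, $\sigma_0,\sigma_\xi>0$, and $\sigma_v\ge0$.

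The *controls* are the gain $M_k$ and the offset $B_k$. They are arbitrary real measurable functions of the past observations $y_1^{k-1}=(y_1,\dots,y_{k-1})$. A saturating modulator produces the observation

$$y_k=A\,\mathrm{sat}\big(M_k(x_k-B_k)\big)+\xi_k, \tag{1}$$

where $A>0$ and $\mathrm{sat}(u)$ is the point of $[-1,1]$ nearest to $u$. The optimization task solved in [1, Sect. III.B] is posed for the linear model

$$y_k=AM_k(x_k-B_k)+\xi_k. \tag{2}$$

We use (2) everywhere except in Appendix A.

## III. Full Optimization

### A. Permissible controls

Fix $0<\mu<1$.

*Definition* [1, (8)]: the controls are *permissible* if, for every $k$, they almost surely satisfy the statistical fitting condition

$$\Pr\big(|M_k(x_k-B_k)|\le1 \,\big|\, y_1^{k-1}\big)\ge1-\mu. \tag{3}$$

Define $\alpha>0$ by $\Pr(|Z|>\alpha)=\mu$ for a standard normal $Z$, and put

$$W=A^2/\alpha^2,\qquad Q^2=W/\sigma_\xi^2,\qquad q=1+Q^2. \tag{4}$$

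### B. Formulation of the theorem

Let $P_0=\sigma_0^2$ and

$$\frac1{P_k}=\frac1{P_{k-1}}+\frac1{r(P_{k-1})},\qquad\text{where}\quad r(p)=\sigma_v^2+\frac{\sigma_v^2+p}{Q^2}. \tag{5}$$

Solving for $P_k$ gives $P_k=q^{-1}\big[1+Q^2\sigma_v^2/(\sigma_v^2+P_{k-1})\big]P_{k-1}$, which is the recursion [1, (26)].

**Theorem** (Platonov). *In model (2), for all permissible controls, every $k$, and every measurable estimate $g(y_1^k)$,*

$$E\big[(x-g(y_1^k))^2\big]\ge P_k .$$

*The following algorithm, started from $\hat x_0=x_0$, has permissible controls and attains this bound for all $k$ simultaneously:*

$$B_k=\hat x_{k-1},\qquad M_k=\frac1{\alpha\sqrt{\sigma_v^2+P_{k-1}}}, \tag{6}$$

$$\hat x_k=\hat x_{k-1}+\Big(1-\frac{P_k}{P_{k-1}}\Big)\frac{y_k}{AM_k}. \tag{7}$$

### C. Proof

We show by induction that, for any permissible controls, the law of $x$ given $y_1^k$ is normal, with some mean $m_k$ and some variance $V_k\ge P_k$. Both may depend on $y_1^k$. This gives the lower bound, because the conditional MSE of an estimate $g$ is $V_k+(m_k-g)^2$.

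For $k=0$ take $m_0=x_0$ and $V_0=P_0$. For the induction step, condition on $y_1^{k-1}$, so that $M_k$, $B_k$, $m=m_{k-1}$ and $V=V_{k-1}$ are constants. If $M_k=0$, the law of $x$ does not change, and $V_k=V\ge P_{k-1}>P_k$. Otherwise, observing $y_k$ is the same as observing

$$z=B_k+\frac{y_k}{AM_k}=x+v_k+\frac{\xi_k}{AM_k}. \tag{8}$$

This is $x$ plus an independent centred normal error of variance $\rho=\sigma_v^2+\sigma_\xi^2/(AM_k)^2$. By Bayes' rule, the new density of $x$ is proportional to $\exp\big[-\frac{(x-m)^2}{2V}-\frac{(x-z)^2}{2\rho}\big]$. It is therefore normal, with

$$\frac1{V_k}=\frac1V+\frac1\rho,\qquad m_k=m+\Big(1-\frac{V_k}{V}\Big)(z-m). \tag{9}$$

Condition (3) says that the interval with endpoints $B_k\pm1/|M_k|$ has probability at least $1-\mu$ under the law $N(m,\sigma_v^2+V)$ of $x_k$. The density of this law decreases with the distance from $m$, so the shortest such interval has endpoints $m\pm\alpha\sqrt{\sigma_v^2+V}$. Hence

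$$\alpha^2M_k^2(\sigma_v^2+V)\le1,\qquad\text{that is,}\qquad \rho\ge r(V). \tag{10}$$

Since $V\ge P_{k-1}$ and $r$ is increasing, each term of $1/V+1/\rho$ is at most the corresponding term in (5). Thus $V_k\ge P_k$, and the induction is complete.

Now use (6), (7), and suppose that $(m,V)=(\hat x_{k-1},P_{k-1})$, as is true for $k=1$. Then (6) selects exactly the shortest interval, so (3) holds and $\rho=r(P_{k-1})$. Also $z-m=y_k/(AM_k)$. The two formulas (9) become (5) and (7), and so $(m_k,V_k)=(\hat x_k,P_k)$. ∎

## IV. Properties of the Optimal System

### A. Transmitted and received signals

Under (6), the signal $AM_k(x_k-B_k)$ has the law $N(0,W)$ whatever the past observations are. Its mean power is therefore $W$ in every cycle, and the observations $y_k$ are independent $N(0,q\sigma_\xi^2)$ variables.

### B. Threshold effect

Recursion (5) can also be written as

$$P_k=\frac1q\,P_{k-1}+\Big(1-\frac1q\Big)\frac{\sigma_v^2P_{k-1}}{\sigma_v^2+P_{k-1}}. \tag{11}$$

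The last fraction lies between $0$ and $\sigma_v^2$. By induction,

$$\sigma_0^2q^{-n}\le P_n\le\sigma_0^2q^{-n}+\sigma_v^2 . \tag{12}$$

If $\sigma_v=0$, then $P_n=\sigma_0^2q^{-n}$. If $\sigma_v>0$, the fraction is positive and the left inequality is strict for every $n\ge1$. In that case the two terms on the right of (12) are equal at the *threshold number of cycles* of [1],

$$n^*=\frac{\log_2(\sigma_0^2/\sigma_v^2)}{\log_2q}.$$

So for $n\le n^*$ the exponential law $\sigma_0^2q^{-n}$ is correct within a factor of two.

Now let $0<\sigma_v\le\sigma_0$ and $j=\lceil n^*\rceil$. By (12), $1/2\le\sigma_v^2/P_j\le q^{\,j-n^*}$, and $P_k\le2\sigma_v^2$ for $k\ge j$. Since $r(p)=(q\sigma_v^2+p)/Q^2$, summing (5) gives, for $n\ge j$,

$$\frac12+\frac{Q^2}{Q^2+3}(n-j)\le\frac{\sigma_v^2}{P_n}\le q^{\,j-n^*}+\frac{Q^2}{Q^2+1}(n-j). \tag{13}$$

Thus the MSE decreases hyperbolically beyond the threshold.

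Finally, for any $\sigma_v>0$ the increments of $1/P_k$ are at least $1/r(P_0)$, so $P_k\to0$. The increments therefore tend to $1/r(0)$, and

$$\lim_{n\to\infty}nP_n=r(0)=(1+Q^{-2})\,\sigma_v^2. \tag{14}$$

*Remark:* for $\sigma_v>0$, the exponential and hyperbolic formulas [1, (28), (29)] are approximations, and (12)–(14) measure their accuracy. In particular, the expression $\sigma_v^2/(n-n^*+1)$ used there is asymptotically too small by the factor $1+Q^{-2}$.

## V. Information Characteristics

### A. Bit-rate in the forward channel

Take any permissible controls and condition on $y_1^{k-1}$. Then $y_k$ is normal, and by (10) its variance is at most $q\sigma_\xi^2$. If $x_k$ is also given, $y_k$ is normal with variance $\sigma_\xi^2$. Subtracting the two entropies gives

$$I(x_k;y_k\mid y_1^{k-1})\le\tfrac12\log_2q,$$

with equality under (6). There are $2F_0$ cycles per second. So in every cycle, and for every $\sigma_v\ge0$, the optimal system has the largest permissible forward bit-rate,

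$$C=F_0\log_2q=F_0\log_2\Big(1+\frac{W}{N_\xi F_0}\Big). \tag{15}$$

This is Shannon's capacity of the channel at the mean received power $W$, as stated in [1, (42)].

### B. Bit-rate at the output

For any permissible controls and any estimate, the data-processing inequality and the posterior law found in Section III.C give

$$I\big(x;g(y_1^n)\big)\le I(x;y_1^n)=\tfrac12E\log_2\frac{\sigma_0^2}{V_n}\le\tfrac12\log_2\frac{\sigma_0^2}{P_n}.$$

For algorithm (6), (7), both inequalities are equalities, since the posterior law $N(\hat x_n,P_n)$ depends on the observations only through $\hat x_n$. The largest output bit-rate, called the capacity of the system in [1], is thus

$$R_n=\frac{F_0}{n}\log_2\frac{\sigma_0^2}{P_n}. \tag{16}$$

If $\sigma_v=0$, then $R_n=C$ for all $n$. If $\sigma_v>0$, then $\sigma_v^2=\sigma_0^2q^{-n^*}$, and (12) gives

$$0<C-R_n\le\frac{F_0}{n}\log_2\big(1+q^{\,n-n^*}\big). \tag{17}$$

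In this case $R_n$ decreases to zero. Indeed, the ratios $P_{k-1}/P_k=1+Q^2P_{k-1}/(q\sigma_v^2+P_{k-1})$ decrease to $1$, and $R_n/F_0$ is the average of the binary logarithms of the first $n$ of them.

*Intermediate conclusion:* for $\sigma_v>0$, the relation $R_n=C$ stated in [1, (47)] for $n\le n^*$ does not hold exactly. Its precise form is (17). Of the $\frac n2\log_2q$ bits carried by the forward channel in $n\le n^*$ cycles, at most half a bit is lost in total.

## VI. Power-Bandwidth Efficiency

The received energy per output bit is $E^{bit}=W/R_n$. By (15),

$$\frac{E^{bit}}{N_\xi}=\frac{F_0}{R_n}\big(2^{C/F_0}-1\big). \tag{18}$$

For $\sigma_v=0$ we have $R_n=C$, and (18) is the equation of Shannon's boundary [1, (61)].

For $\sigma_v>0$, the bandwidth efficiency $R_n/F_0$ is smaller than at that boundary point, and the energy per bit is larger, both by the factor $C/R_n$. Suppose that $n^*$ is a positive integer, as in the threshold systems of [1]. Then (17) at $n=n^*$ and the monotonicity of $R_n$ give

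$$\frac{R_n}{C}\ge1-\frac1{\log_2(\sigma_0^2/\sigma_v^2)},\qquad 1\le n\le n^*. \tag{19}$$

For the ratio $\sigma_0^2/\sigma_v^2=10^8$ used in the examples of [1], the right side exceeds $0.96$.

## VII. Concluding Remarks

The optimization theorem rests on two facts: precisions add, and the shortest interval of given normal probability is centred at the mean. Written for precisions, the recursion is visibly monotone. For this reason a single induction gives the controls, the receiver and the lower bound for every number of cycles.

As in [1], optimality is established for the linear model under the fitting condition. We make no claim of optimality among nonlinear transmitters or in the saturating model (1).

## Appendix A

It is stated in [1] that passing from model (1) to model (2) changes the results by $O(\mu)$. We prove this for the MSE of algorithm (6), (7) at a fixed number of cycles.

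Run the algorithm in both models with the same sample and the same noises. Let $\varepsilon_k$ be the error $x-\hat x_k$ in model (2), and let $\varepsilon_k'$ be the error in model (1).

**Proposition.** *With probability at least $1-n\mu$, no over-modulation occurs in the first $n$ cycles and the two systems produce the same estimates in these cycles. Moreover,*

$$\big|E[(\varepsilon_n')^2]-P_n\big|\le7n^2\mu\,\sigma_0^2. \tag{A.1}$$

*Proof.* Put

$$s_k=\sqrt{\sigma_v^2+P_{k-1}},\qquad Z_k=\frac{\varepsilon_{k-1}+v_k}{s_k},\qquad U_k=\max(|Z_k|-\alpha,0).$$

Each $Z_k$ is standard normal. By (5), the number $K_k=1-P_k/P_{k-1}$ equals $P_{k-1}/(P_{k-1}+r(P_{k-1}))$. Hence $0<K_k<1$ and $K_ks_k\le P_{k-1}/s_k\le\sigma_0$.

In model (1) we have $\varepsilon_k'=T_k(\varepsilon_{k-1}')$, where

$$T_k(u)=u-\frac{K_k}{M_k}\Big[\mathrm{sat}\big(M_k(u+v_k)\big)+\frac{\xi_k}{A}\Big].$$

The map $T_k$ is continuous and has slopes $1$ and $1-K_k$, so it does not increase distances. Model (2) has the same update without $\mathrm{sat}$, so $|\varepsilon_k-T_k(\varepsilon_{k-1})|=K_ks_kU_k$. By induction,

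$$|\varepsilon_k'-\varepsilon_k|\le\sigma_0(U_1+\dots+U_k). \tag{A.2}$$

If $U_1=\dots=U_n=0$, the two systems coincide and the modulator stays in its linear range. Since $\Pr(U_k>0)=\mu$, the first claim follows from the union bound.

The standard normal density satisfies $\varphi(s+t)\le\varphi(s)e^{-t^2/2}$ for $s,t\ge0$. Thus $\Pr(U_k>t)\le\mu e^{-t^2/2}$, which gives $E[U_k]\le\mu\sqrt{\pi/2}$ and $E[U_k^2]\le2\mu$. Integration by parts gives

$$E\big[|Z_k|U_k\big]=2\int_\alpha^\infty (s-\alpha)\,s\varphi(s)\,ds=\mu .$$

The pair $(\varepsilon_n,Z_k)$ is centred and jointly normal, and $E[\varepsilon_n^2]=P_n\le\sigma_0^2$. Hence $E\big[|\varepsilon_n|\,\big|\,Z_k\big]\le\sigma_0(|Z_k|+1)$. With $\delta=\varepsilon_n'-\varepsilon_n$, these estimates and (A.2) give

$$\big|E[(\varepsilon_n')^2]-P_n\big|\le2E|\varepsilon_n\delta|+E[\delta^2]\le\Big[2n\big(1+\sqrt{\pi/2}\,\big)+2n^2\Big]\mu\sigma_0^2\le7n^2\mu\sigma_0^2 .\qquad∎$$

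*Remark:* (A.1) bounds the absolute change of the MSE. It guarantees a small relative change when $n^2\mu\sigma_0^2$ is small compared with $P_n$.
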